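\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OA}{\mathrm{OPT}_{A}}
\newcommand{\OL}{\mathrm{OPT}_{LA}^{\epsilon}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}

\title{The Price of Local Adaptivity in Adaptive Seeding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive seeding, a campaign spends part of its budget on accessible users, observes which of their neighbors arrive, and spends the rest on those neighbors. Arrivals are independent. Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer gave a $(1-1/e)^2\approx0.400$ approximation using \emph{locally-adaptive} policies, which divide the budget in advance into blocks of constant size. They placed the worst-case ratio between such policies and the optimum between $1-1/e$ and about $0.853$, and asked whether $1-1/e$ is the answer.

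We show that it is not. As the constant block size grows, the ratio tends to exactly $3/4$ for coverage functions. For monotone submodular functions its limit lies between $(1+1/e)/2\approx0.684$ and $0.72$, and it is exactly $(1+1/e)/2$ if a neighbor may arrive with one of several types.

For explicit coverage functions, in the original single-type model, we also determine what these policies achieve in polynomial time. We give a randomized $(\rho-\delta)$-approximation to the adaptive optimum for every fixed $\delta>0$, where $\rho=1-((e-1)/e^2)^{1-1/e}\approx0.602$. It applies to influence in the independent cascade and linear threshold models. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient locally-adaptive policy guarantees a constant larger than $\rho$.
\end{abstract}

\section{Introduction}
A word-of-mouth campaign can seldom approach the most influential people directly. It can approach its own customers, and some of them know such people. Seeman and Singer~\cite{SS13} turned this observation into a two-stage problem, in which one budget pays first for introductions and then for the people introduced.

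An optimal second stage may move most of its money from one part of the network to another in response to a few arrivals. Badanidiyuru et al.~\cite{BPRSS} proposed to forbid this. Their policies decide in advance how much to spend around each small group of customers, and only decide later on whom to spend it. They analyzed these policies through non-adaptive ones, which gives no credit for the freedom that remains.

\begin{center}
\emph{How much is lost by dividing the budget before seeing who arrives?}
\end{center}

\paragraph{The model.}
We are given a bipartite graph between a set $X$ of \emph{parents} and a set of \emph{neighbors}, and a budget $k$. Each neighbor $v$ has its own finite set $N_v$ of \emph{types}. Independently of the others, it arrives as $j\in N_v$ with probability $p_j$, and otherwise stays away. In the \emph{standard model} of~\cite{SS13,BPRSS} every neighbor has one type. We call the general case the \emph{typed model}.

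Let $N=\bigcup_vN_v$, let $R\subseteq N$ be the set that arrives, and let $\cN(S)$ be the set of types of the neighbors of $S\subseteq X$. Write $p(U)=\sum_{j\in U}p_j$. For an objective $f:2^N\to\mathbb R_+$, the adaptive optimum is
\[
\OA=\max_{S\subseteq X,\ |S|\le k}\ \E\max\{f(T):T\subseteq R\cap\cN(S),\ |T|\le k-|S|\}.
\]

\paragraph{Submodularity.}
Throughout, $f$ is monotone and submodular, $f(\emptyset)=0$, and $f_A(B)=f(A\cup B)-f(A)$. It is a \emph{coverage function} if $f(T)=\sum_aw_a\mathbf 1[T\cap C_a\ne\emptyset]$ for a list of \emph{features} $a$ with $w_a\ge0$ and $C_a\subseteq N$. It is \emph{explicit} if that list is part of the input. Influence in every triggering model, including independent cascade and linear threshold, is a coverage function~\cite{KKT03}. We use two standard facts. If $A'\subseteq A$ and $A$ is ordered, then for every $C$,
\begin{equation}\label{eq:basic}
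f(A')\ge\sum_{j\in A'}f_{A_{<j}}(j),\qquad
f(A\cup C)-f(A'\cup C)\le f(A)-f(A').
\end{equation}
By the first, keeping each element of $A$ with probability at least $q$ keeps expected value at least $qf(A)$.

\paragraph{Locally-adaptive policies.}
Following~\cite{BPRSS}, an \emph{$\epsilon$-block} consists of a set $G$ of at most $1/\epsilon^2$ parents, an integer \emph{quota} $q\le2/\epsilon$, and a rule that seeds at most $q$ elements of $R\cap\cN(G)$. It costs $|G|+q$. The rule may depend on all of $R$; unobserved neighbors can be simulated. An \emph{$\epsilon$-locally-adaptive policy} is a collection of $\epsilon$-blocks of total cost at most $k$. Its value is the expectation of $f$ on the union of the seeds, and $\OL\le\OA$ is the best such value. Randomization does not increase $\OL$, since the coins can be fixed. The \emph{gap} of a class of instances is $\lim_{\epsilon\to0}\inf\OL/\OA$, where the infimum is over the class.

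\subsection{Warm up: signals and stores}
Suppose that a few random neighbors, the \emph{signals}, cover a random half of the features. For every possible half there is a parent, a \emph{store}, whose neighbors always arrive and cover that half at the cost of nearly the whole budget. An adaptive policy invites all the stores, reads the signals, and buys the missing half. A block contains too few stores to have a useful choice. What it buys is unrelated to the signals, so a locally-adaptive policy covers only $3/4$ of the features.

One way to reach $3/4$ here is to \emph{rehearse}: run the optimal policy on imaginary signals, buy what it buys from the stores, and add the real signals. We show that a version of this strategy works on every instance.

\subsection{Synopsis}
In general, the neighbors chosen in a rehearsal need not arrive. We therefore correlate the rehearsal with the real arrivals, while keeping its division of the budget independent of them. A division of the budget among groups of parents has entropy much smaller than $k$. Marton's coupling then ensures that only a small fraction of the rehearsed seeds fail to arrive.

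Those few seeds could carry most of the value. We first set aside a cheap \emph{core} of neighbors, after which no small set adds much. The core plays the role of the signals. What remains is to compare a correlated pair of random sets with an independent pair, and we find the sharp constant for that comparison.

For coverage functions, the same structure supplies a good solution to a concave program over blocks. Rounding the program loses more on the core than on the other seeds. The worst balance between the two losses gives $\rho$, and a reduction from maximum coverage realizes that balance.

\subsection{Results}
Throughout, $c=1-1/e$ and $\rho=1-(c/e)^c=0.6023\ldots$
\begin{itemize}
\item \textbf{The gap for coverage functions} is exactly $3/4$, in both models (Theorems~\ref{thm:gap} and~\ref{thm:sep}).

\item \textbf{The gap for monotone submodular functions} is exactly $(1+1/e)/2$ in the typed model. In the standard model it lies between $(1+1/e)/2$ and $41/57<0.72$ (same theorems). In particular it is not $1-1/e$, which answers the question in Section~3.3 of~\cite{BPRSS}.

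\item \textbf{A $0.602$-approximation for influence.} In the standard model with an explicit coverage function, we compute a locally-adaptive policy of expected value at least $(\rho-\delta)\OA$ in randomized polynomial time (Theorem~\ref{thm:alg}). The best published ratio that we know of is $c^2\approx0.400$. Policies of any kind face a barrier at $c\approx0.632$~\cite{F98}.

\item \textbf{Matching hardness.} For that problem, $\rho$ is the best constant attainable by efficient locally-adaptive policies unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}).
\end{itemize}
We do not determine the exact gap for general submodular functions in the standard model. Our hardness result does not cover policies that are not locally adaptive.

\subsection{Related work}
\paragraph{Adaptive seeding.}
Seeman and Singer~\cite{SS13} gave a constant approximation for triggering models. Badanidiyuru et al.~\cite{BPRSS} obtained $c^2-\delta$ for all monotone submodular functions. Their greedy algorithm attains $(c-O(1/(\epsilon^2k)))\OL$, so Theorem~\ref{thm:gap} raises its guarantee to $(1-e^{-2})/2-\delta\approx0.432$ for small $\epsilon$ and sufficiently large $k$. Their $0.853$ example already uses a rare arrival to direct a large purchase, as ours do. Additive objectives are treated in~\cite{HS15} and unequal costs in~\cite{RSS15}. Items with several outcomes are standard in stochastic submodular maximization~\cite{AN16}.

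\paragraph{Submodular functions.}
Making all elements of a random set independent keeps a $c$ fraction of its value~\cite{CCPV07,ADSY10}. The closest work to our two-set inequality is by D\"utting et al.~\cite{DFL25}, on maximization with constant recourse. They prove it with constant $2/3$, and with $3/4$ for coverage. We use their coverage inequality, and our warm-up adapts their tight example for it. Their $2/3$ is tight when each possible future may extend $f$ in its own way. Here all sets lie in the domain of one function, which permits a larger constant. The polynomial-time version of their problem is settled in~\cite{FZT26}.

\paragraph{Probabilistic tools.}
The coupling is Marton's~\cite{M96}. Concave programs based on Poisson rounding are due to Dughmi, Roughgarden and Yan~\cite{DRY11}, and are used in~\cite{BPRSS} to find a single non-adaptive block. We handle overflows by the usual contention resolution argument~\cite{CVZ11}.

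\section{The adaptivity gap of locally-adaptive policies}

\begin{theorem}\label{thm:gap}
For every $\delta>0$ there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and every instance of either model,
\[
\OL\ge(\gamma-\delta)\OA .
\]
Here $\gamma=(1+1/e)/2$ for monotone submodular functions and $\gamma=3/4$ for coverage functions.
\end{theorem}

\noindent\textbf{Proof outline.}
Section~\ref{sec:two} proves the inequality that produces $\gamma$. Section~\ref{sec:rehearse} constructs the core and the rehearsal, and Section~\ref{sec:blocks} packs their seeds into blocks. Section~\ref{sec:sep} gives the examples in the other direction.

\subsection{Decoupling two random sets}\label{sec:two}

\begin{lemma}\label{lem:two}
Let $(A,B)$ be a random pair of subsets of $N$, and let $\tilde A$ be a copy of $A$ independent of $B$. Then $\E f(\tilde A\cup B)\ge\gamma\,\E f(A\cup B)$, with $\gamma$ as in Theorem~\ref{thm:gap}.
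\end{lemma}

\begin{proof}
For coverage we repeat the argument of~\cite{DFL25}. If $A$ and $B$ cover a feature with probabilities $s$ and $t$, then $s+t-st\ge\frac34\min\{1,s+t\}$. Summing over features gives the claim.

In general, let $V=\E f(A\cup B)$ and take independent copies $(A_i,B_i)$ of the pair. Put
\[
F(r,s)=\E f(A_1\cup\dots\cup A_r\cup B_{r+1}\cup\dots\cup B_{r+s}),\qquad
u(r,s)=V-\frac{F(r,s)+F(s,r)}2 .
\]
The function $u$ is bounded and symmetric. By submodularity it is convex in each argument. Apply $f(C\cup A)+f(C\cup B)\ge f(C)+f(A\cup B)$ with a fresh pair $(A,B)$ to obtain
\begin{equation}\label{eq:harm}
u(r,s)\ge u(r+1,s)+u(r,s+1).
\end{equation}
Write $\alpha_n=u(n,0)$ and $d_n=u(n,n+1)$. Then $u(n,n-1)=d_{n-1}$, and~\eqref{eq:harm} gives $u(n,1)\le\alpha_n-\alpha_{n+1}$. For $n\ge2$, convexity of $u(n,\cdot)$ on $[0,n+1]$ and on $[1,n+1]$ yields
\begin{align}
(n+1)d_{n-1}&\le2\alpha_n+(n-1)d_n,\label{eq:I}\\
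n\,d_{n-1}&\le2(\alpha_n-\alpha_{n+1})+(n-2)d_n.\label{eq:II}
\end{align}

We combine these using the numbers $\kappa_n=\sum_{i\ge0}t_i/(n+i)!$, where $t_i=(i+1)(i+2)$. They satisfy $\kappa_2=e$, $\kappa_3=e-2$, $\kappa_n=O(1/n!)$ and $\kappa_{n+1}\ge(n+2)\kappa_{n+2}$. Write $n+2=(n+i+1)-(i-1)$ and $n-1=(n+i+2)-(i+3)$, and use $(i+3)t_i=(i+1)t_{i+1}$. This gives
\[
(n+2)\kappa_{n+1}-\kappa_n=-\sum_{i\ge0}\frac{(i-1)t_i}{(n+i+1)!}=(n-1)\kappa_{n+2}.
\]
Multiply~\eqref{eq:I} by $\kappa_{n+1}-(n-1)\kappa_{n+2}\ge0$, multiply~\eqref{eq:II} by $(n-1)\kappa_{n+2}$, and add. The result is
\[
Q_n\ge(n-1)Q_{n+1},\qquad\text{where }Q_n=2\kappa_{n+1}\alpha_n-(\kappa_n-\kappa_{n+1})d_{n-1}.
\]
Hence $Q_2\ge(n-1)!\,Q_{n+1}$, and the right side tends to $0$. So $Q_2\ge0$, that is, $d_1\le(e-2)\alpha_2$.

Finally, let $x=u(1,1)$. Convexity and~\eqref{eq:harm} give
\[
2x\le\alpha_1+d_1\le\alpha_1+(e-2)(\alpha_1-x),
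\]
so $x\le c\,\alpha_1$. Also $2\alpha_1\le u(0,0)=V$ by~\eqref{eq:harm}. Therefore $F(1,1)=V-x\ge(1-c/2)V$.
\end{proof}

\subsection{Rehearsing the optimal policy}\label{sec:rehearse}
It suffices to prove our bounds with error $O(\delta)$, where the hidden constants are absolute. Take $\delta$ small with $1/\delta$ an integer. Choose an integer $g$ with $16\ln(e(g+1))/g\le\delta^{18}$, and set
\[
h=2g/\delta,\qquad k_0=12g/\delta^4,\qquad\epsilon_0=1/k_0,\qquad m=\lceil k/g\rceil .
\]
If $k<k_0$, an optimal policy is itself one $\epsilon_0$-block. So assume $k\ge k_0$, and scale $f$ so that $\OA=1$. Fix an optimal policy $(S^*,T^*(\cdot))$. Ignore neighbors not adjacent to $S^*$, and assign every other neighbor to one adjacent parent in $S^*$.

The first lemma explains why a core makes small sets harmless, even sets chosen after seeing it.

\begin{lemma}\label{lem:small}
Let $Y$ be a random set with $\E f(Y)\le1$ and $\E f_Y(j)\le\tau$ for all $j\notin U_0$. Let $M\subseteq N\setminus U_0$ be a random set, arbitrarily correlated with $Y$. For every integer $t\ge1$,
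\[
\E f_Y(M)\le(t+1)\tau\,\E|M|+1/t .
\]
\end{lemma}

\begin{proof}
Let $H$ be the union of $t$ independent copies of $M$, independent of $(Y,M)$. Then $\E f_Y(H)\le t\tau\E|M|$. Successive copies have nonincreasing expected marginal values, so
\[
\E f_H(M)\le\E f(H)/t\le(1+t\tau\E|M|)/t.
\]
Now use $f_Y(M)\le f_Y(H)+f_H(M)$.
\end{proof}

The second is a consequence of Marton's coupling. Appendix~\ref{app} contains a proof.

\begin{lemma}\label{lem:marton}
Let $W$ be the set of arrivals of independent neighbors. Let $T(W)\subseteq W$ have size at most $k$, and let $Z(W)$ take at most $L$ values. There is a copy $W'$ of $W$, coupled with it, such that $Z(W')$ is independent of $W$ and $\E|T(W')\setminus W|\le\sqrt{2k\ln L}$.
\end{lemma}

Call $U\subseteq N$ \emph{admissible} if each neighbor $v$ has $N_v\subseteq U$ or $p(N_v\cap U)\le\delta$. Such a set lets us generate $R$ from two independent pieces. Let $Y$ be distributed as $R\cap U$. In $W$, each neighbor $v$ independently takes type $j\in N_v\setminus U$ with probability $p_j/(1-p(N_v\cap U))$. Write $W\ominus Y$ for the elements of $W$ whose neighbor does not occur in $Y$. Then
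\begin{equation}\label{eq:split}
R=Y\cup(W\ominus Y)
\end{equation}
has the correct distribution. In the standard model, simply $W=R\setminus U$ and $W\ominus Y=W$.

\begin{lemma}[Rehearsal]\label{lem:rehearse}
There is an admissible set $U$, the core, with $p(U)\le2\delta^6k$ and the following property. For every partition of $S^*$ into $m$ possibly empty groups, there are random sets $Y',B'$ and nonnegative integers $Z'=(Z'_G)$, one per group, jointly distributed with $W$, such that:
\begin{enumerate}
\item[(a)] $Y'$ is distributed as $R\cap U$, and $(Y',Z')$ is independent of $W$;
\item[(b)] $B'\subseteq W$, at most $Z'_G$ elements of $B'$ are assigned to group $G$, and $\sum_GZ'_G\le k-|S^*|$;
\item[(c)] $\E f(Y'\cup B')\ge1-2\delta$;
\item[(d)] $Y'\cup B'\subseteq(R'\cap U)\cup T^*(R')$ for some $R'$ distributed as $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=1/(\delta^7k)$ and start from $U_0=\emptyset$. While $\E f(R\cap U_0)<1$ and some $j\notin U_0$ has $\E f_{R\cap U_0}(j)>\tau$, add $j$ to $U_0$. Conditioning on $j\in R$ only removes the other types of the same neighbor from $R\cap U_0$. So this step increases $\E f(R\cap U_0)$ by at least $p_j\tau$. At the end, $p(U_0)\le1/\tau+1\le2\delta^7k$.

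Obtain $U$ by adding all of $N_v$ whenever $p(N_v\cap U_0)>\delta$. Then $U$ is admissible and $p(U)\le p(U_0)/\delta$. If $\E f(R\cap U_0)\ge1$, the lemma holds with $B'=\emptyset$ and $Z'=0$. Otherwise Lemma~\ref{lem:small} applies to $R\cap U_0$.

Draw $Y'$ independently of $W$. Given $Y'=y$, define
\[
T_y(w)=T^*\big(y\cup(w\ominus y)\big)\setminus y\ \subseteq\ w,
\]
and let $Z_y(w)$ count the elements of $T_y(w)$ in each group. This vector takes at most $\binom{k+m}m\le(e(g+1))^m$ values. Let $W'$ be given by Lemma~\ref{lem:marton} for $T_y$ and $Z_y$, and put
\[
Z'=Z_{Y'}(W'),\qquad B'=T_{Y'}(W')\cap W,\qquad M=T_{Y'}(W')\setminus W .
\]
Properties (a) and (b) follow. The pair $(Y',W')$ is distributed as $(Y,W)$, so (d) holds with $R'=Y'\cup(W'\ominus Y')$. For the same reason, $\E f(Y'\cup B'\cup M)\ge1$.

Since $m\le2k/g$, the choice of $g$ gives $\E|M|\le\delta^9k/2$. Removing $M$ loses at most $\E f_{Y'\cap U_0}(M)$. By Lemma~\ref{lem:small} with $t=1/\delta$, this is at most $2\delta$, which proves (c).
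\end{proof}

\subsection{From the rehearsal to $\epsilon$-blocks}\label{sec:blocks}
Fix a partition of $S^*$ into $m$ groups of size at most $g$.

\paragraph{Bins for the core.}
The \emph{mass} of a set of neighbors is the total probability of their types in $U$. A parent is a \emph{hub} if the neighbors assigned to it have mass more than $\delta^3$. We divide the neighbors into bins.
\begin{itemize}
\item In each group, the neighbors assigned to non-hubs form one bin. If its mass is $\mu$, its capacity is $\lceil\mu/\delta\rceil\le g$.
\item The neighbors of a hub, of total mass $\mu$, form at most $\mu+1$ bins of mass at most $2$. Each has capacity $2/\delta$.
\end{itemize}
Order the neighbors. Let $\hat Y$ consist of those $j\in Y$ for which the number of later elements of $Y$ in the same bin is below the capacity. Then $\hat Y$ respects all capacities. By Markov's inequality, $j\in Y$ is kept with probability at least $1-\delta$, independently of the earlier neighbors. So~\eqref{eq:basic} gives
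\begin{equation}\label{eq:overflow}
\E f(\hat Y)\ge(1-\delta)\E f(Y)
\end{equation}
for every monotone submodular $f$. Define $\hat Y'$ from $Y'$ in the same way. By~\eqref{eq:basic} and (c),
\begin{equation}\label{eq:value}
\E f(\hat Y'\cup B')\ge(1-\delta)\E f(Y'\cup B')\ge1-3\delta .
\end{equation}

\paragraph{The blocks.}
Each bin of a hub gets a \emph{hub block}, consisting of that parent with quota $2/\delta$. There are at most $p(U)(1+\delta^{-3})\le4\delta^3k$ of these, so they cost at most $12\delta^2k$.

For each nonempty group $G$, write $Z'_G=n_G\,(g/\delta)+r_G$ with $0\le r_G<g/\delta$. Create $n_G$ blocks with parents $G$ and quota $g/\delta$. Create one more, whose quota is $r_G$ plus the capacity of the group's bin. These \emph{group blocks} cost at most
\[
|S^*|+(1+\delta)\sum_GZ'_G+p(U)/\delta+m\le(1+3\delta)k .
\]
Every block has at most $g$ parents and quota at most $h$. It is therefore an $\epsilon_0$-block, and it costs at most $\Delta:=g+h\le\delta^3k/4$.

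\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $Y$ independent of $(W,Y',Z',B')$, and let the real arrivals be given by~\eqref{eq:split}. By (a), $Z'$ is independent of $R$. A policy can therefore draw $Z'$ and buy the blocks above before seeing $R$. Afterwards it draws $B'$ from its conditional distribution given $(R,Z')$. It seeds $\hat Y\cup(B'\ominus Y)$, which lies in $R$ and fits in the blocks by (b).

Given $W$, the set $\hat Y$ is a copy of $\hat Y'$ that is independent of $B'$. Lemma~\ref{lem:two} and~\eqref{eq:value} give
\[
\E f(\hat Y\cup B')\ge\gamma(1-3\delta).
\]
Given $B'$, each of its elements is missing from $B'\ominus Y$ with probability at most $\delta$, since $U$ is admissible. By~\eqref{eq:basic}, this loses at most a $\delta$ fraction of the value.

The total cost $K$ is at most $(1+O(\delta))k$. If $K>k$, lay the blocks around a circle of length $K$ and keep those contained in a random arc of length $k$. Each survives with probability at least $(k-\Delta)/K=1-O(\delta)$. The value is a monotone submodular function of the set of blocks, so this loses an $O(\delta)$ fraction.
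\end{proof}

Before this last step the policy seeds all of $\hat Y$, and after it the policy has value at most $\OA=1$. We record for later use that, for small $\delta$,
\begin{equation}\label{eq:core}
\E f(R\cap U)\le2 .
\end{equation}

\subsection{Separations from adaptive policies}\label{sec:sep}

\begin{theorem}\label{thm:sep}
For all $\epsilon,\delta>0$ there are instances with $\OA>0$ and $\OL\le(\gamma'+\delta)\OA$, where
\begin{enumerate}
\item[(i)] $\gamma'=3/4$, for a coverage function in the standard model;
\item[(ii)] $\gamma'=(1+1/e)/2$, for a monotone submodular function in the typed model;
\item[(iii)] $\gamma'=41/57$, for a monotone submodular function in the standard model.
\end{enumerate}
\end{theorem}

A \emph{store} is a parent whose neighbors always arrive and have no other parent.

\begin{lemma}\label{lem:lucky}
Fix an $\epsilon$-locally-adaptive policy. Suppose that $R$ determines a set of \emph{lucky} stores, and that each store is lucky with probability at most $\eta$. Then the expected number of seeded neighbors of lucky stores is at most $\eta k/\epsilon^2$.
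\end{lemma}

\begin{proof}
Each block contains a lucky store with probability at most $\eta/\epsilon^2$, and the quotas sum to at most $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
The examples share a template, with $\epsilon$ fixed and a parameter $n\to\infty$. There is a set $N_0$ of signal types, all adjacent to one parent, and $Y=R\cap N_0$. There is a set $\cJ$ of stores, each with $K=n(|\cJ|+|N_0|+1)$ neighbors. The budget is $k=(1+1/n)K$.

We will specify a monotone submodular $\phi:2^{N_0\cup\cJ}\to[0,1]$ with $\phi(\emptyset)=0$. Mark one uniformly random neighbor of each store, and let $\cB(T)$ be the set of stores whose marked neighbor is in $T$. The objective is
\[
f(T)=\E\,\phi\big((T\cap N_0)\cup\cB(T)\big).
\]
It is monotone submodular, and it is a coverage function if $\phi$ is.

An adaptive policy can invite all parents and seed $Y$ together with one entire store. So $\OA\ge\E\max_J\phi(Y\cup\{J\})$, which tends to $1$ in each example. In each example, every store is lucky with probability $o(1)$. Moreover, there are constants $a,b\ge0$ such that, with probability $1-o(1)$,
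\begin{equation}\label{eq:line}
\phi(Y\cup\cB)\le a+o(1)+(b+o(1))|\cB|\quad\text{for all $\cB\subseteq\cJ$ with no lucky store.}
\end{equation}
The seeds $T$ of a locally-adaptive policy satisfy $\E|\cB(T)|\le k/K=1+o(1)$. By Lemma~\ref{lem:lucky}, $\cB(T)$ contains a lucky store with probability $o(1)$. Hence $\OL\le a+b+o(1)$.

\medskip\noindent\textbf{(i)}
Let $n$ be even and $N_0=[n]$, with each signal arriving with probability $1/2$. Stores are the subsets of $[n]$ of size $n/2$, and $\phi(Y\cup\cB)=|Y\cup\bigcup_{J\in\cB}J|/n$. Call $J$ lucky if $|J\setminus Y|>n/4+n^{2/3}$. Then~\eqref{eq:line} holds with $a=1/2$ and $b=1/4$.

\medskip\noindent\textbf{(ii)}
We construct an equality case of Lemma~\ref{lem:two}. Let $\Pi$ be Poisson with mean $1$ and put $\alpha_r=\frac12\E(\Pi+1-r)_+$. Thus $\alpha_0=1$, $\alpha_1=1/2$ and $\alpha_2=1/(2e)$. Define
\[
u(r,s)=u(s,r)=\alpha_r-s\alpha_{r+1}\qquad(0\le s\le r).
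\]
We have $2(\alpha_r-\alpha_{r+1})=\Pr[\Pi\ge r]$ and $2\alpha_{r+1}=\Pr[\Pi\ge r]-r\Pr[\Pi\ge r+1]$. Together these give $\alpha_r-(r+1)\alpha_{r+1}=\alpha_{r+1}-r\alpha_{r+2}$. So the formula for $u(r,s)$ also holds at $s=r+1$. For $s\ge r$,
\[
u(r,s)-2u(r,s+1)+u(r,s+2)=\tfrac12\big(\Pr[\Pi=s]-r\Pr[\Pi=s+1]\big)\ge0 .
\]
Thus $u(r,\cdot)$ is convex. It tends to $0$, so it is nonnegative and nonincreasing. For $s\le r$ we have $u(r,s)-u(r,s+1)=u(r+1,0)\ge u(r+1,s)$. By symmetry, \eqref{eq:harm} holds everywhere.

Take one signal neighbor, uniformly distributed over types $y_1,\dots,y_n$, and stores $J_1,\dots,J_n$. Let $D(A)=0$ if $A$ contains a pair $\{y_i,J_i\}$. Otherwise let $D(A)=u(r,s)$, where $A$ has $r$ signal types and $s$ stores. Then $\phi=1-D$ is monotone. Submodularity requires, for distinct $x,x'\notin A$,
\[
D(A)+D(A+x+x')\ge D(A+x)+D(A+x').
\]
If $A+x$ or $A+x'$ contains a pair, this follows from monotonicity. Otherwise it follows from convexity when $x,x'$ are of the same kind, and from~\eqref{eq:harm} when they are not.

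Call $J_i$ lucky when $y_i$ arrives. Since $u(1,s)\ge\alpha_1-s\alpha_2$ by convexity, \eqref{eq:line} holds with $a=1/2$ and $b=1/(2e)$.

\medskip\noindent\textbf{(iii)}
Let $N_0=[n^2]$, with each signal arriving with probability $1/n$. Stores are the subsets of $N_0$ of size $n$. Put $P(w)=(7/2-w)_+^2+2$ and $\psi(Y)=P(|Y|/n)$. Define $\phi(Y\cup\cB)=1-D(Y,\cB)/P(0)$, where
\[
D(Y,\emptyset)=\psi(Y),\qquad D(Y,\{J\})=\psi(Y)-\psi(Y\cup J),\qquad D(Y,\cB)=0\ \text{ if }|\cB|\ge2 .
\]
The function $P$ is positive, nonincreasing and convex, so $D$ is nonincreasing. We check submodularity of $\phi$ for the three kinds of pairs.
\begin{itemize}
\item For two signals, it holds because the second differences of $P$ are nonnegative and nonincreasing.
\item For a signal and a store, note that the first store lowers $D$ by $\psi(Y\cup J)$ and the second by $D(Y,\{J\})$. Both amounts are nonincreasing in $Y$.
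\item For two stores, it suffices that $2P(w+1)\ge P(w)$. With $z=7/2-w$, the difference is $(z-2)^2$ for $z\ge1$ and at least $1$ for $z\le1$.
\end{itemize}
With high probability $|Y|=(1+o(1))n$. A store that contains $Y$ or is contained in it then gives value $1-o(1)$. Call $J$ lucky if $|J\cap Y|>\sqrt n$. We have $P(0)=57/4$, $P(1)=33/4$ and $P(2)=17/4$. So zero, one, or more unlucky stores give values tending to $24/57$, $41/57$ and $1$. Hence~\eqref{eq:line} holds with $a=25/57$ and $b=16/57$.
\end{proof}

\section{Approximation via a concave program over blocks}
In this section the model is standard and $f$ is an explicit coverage function.

\begin{theorem}\label{thm:alg}
For every $\delta>0$ there are $\epsilon>0$ and a randomized polynomial-time algorithm with the following guarantee. Given an instance of the standard model with an explicit coverage function, it returns an $\epsilon$-locally-adaptive policy of expected value at least $(\rho-\delta)\OA$. The second stage of the policy also runs in randomized polynomial time.
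\end{theorem}

The theorem extends to any triggering model whose live-edge graphs can be sampled efficiently. In an $n$-node network, every nonempty set reaches between $1$ and $n$ nodes. So, with high probability, polynomially many samples give an explicit coverage function within a factor $1\pm\delta$ of the influence on all sets.

\medskip\noindent\textbf{Proof outline.}
We buy blocks fractionally, and measure a fractional solution by its value after Poisson rounding. This objective is concave, so we can maximize it. We then bound its maximum using the blocks of Section~\ref{sec:blocks}, one feature at a time.

\subsection{The algorithm}
Keep the parameters of Section~\ref{sec:rehearse}. We may assume that every neighbor has a parent, that $\OA>0$, and that $2\le k\le|X|+|N|$. A \emph{shape} is a pair $b=(G,q)$ with $G\subseteq X$, $1\le|G|\le g$ and $0\le q\le h$. Its cost is $|G|+q$.

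For a vector $x\ge0$ indexed by shapes, define
\[
\Psi_R(x)=\max_y\sum_aw_a\big(1-e^{-\Lambda_a}\big),\qquad
\Lambda_a=\sum_{b,T:\ T\cap C_a\ne\emptyset}y_{b,T}.
\]
There is a variable $y_{b,T}\ge0$ for each $b=(G,q)$ and each $T\subseteq R\cap\cN(G)$ with $|T|\le q$. The constraints are $\sum_Ty_{b,T}=x_b$. This program has polynomial size. The function $\Psi(x)=\E\Psi_R(x)$ is concave, and $\Psi(0)=0$. For $k\ge k_0$ the algorithm is as follows.

\begin{quote}
\textsc{PoissonBlocks}
\begin{enumerate}
\item Approximately maximize $\Psi(x)$ subject to $x\ge0$ and $\sum_b\mathrm{cost}(b)x_b\le(1-\delta)k$.
\item For each shape $b$, draw an independent Poisson process of rate $x_b$ on $[0,1]$. Buy a block for a point if that point and all later points together cost at most $k$.
\item After seeing $R$, approximately solve the program for $\Psi_R(x)$. Each block of shape $b$ independently seeds $T$ with probability $y_{b,T}/x_b$.
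\end{enumerate}
\end{quote}

\paragraph{Running time.}
Rare arrivals may be very valuable, so we use importance sampling. Let $L(R)=\sum_{j\in R}f(\{j\})$ and $\bar L=\E L(R)$. Since $p_jf(\{j\})\le\OA$, we have $\bar L\le|N|\OA$. Choose $j$ with probability $p_jf(\{j\})/\bar L$, force it to arrive, and sample the other neighbors as usual. Under this distribution, $\bar L\Psi_R(x)/L(R)$ is an unbiased estimate of $\Psi(x)$.

The estimate lies in $[0,\bar L]$ and is $\bar L$-Lipschitz in $\|x\|_1$. Apply Hoeffding's inequality and a union bound over a grid. With probability $1-\delta$, polynomially many samples approximate $\Psi$ within $\delta\bar L/|N|\le\delta\OA$ on the whole feasible region. Step~1 is then an explicit concave program, which we solve to the same accuracy. We solve Step~3 to accuracy $\delta L(R)/|N|$. The total expected error is $O(\delta)\OA$.

If $k<k_0$, we enumerate the first-stage sets, estimate their values by the same sampling, and return the best as a single block.

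\subsection{Analysis}

\begin{lemma}\label{lem:round}
If Step~3 is solved exactly, the policy has expected value at least $(1-\delta)\Psi(x)$.
\end{lemma}

\begin{proof}
Fix $R$ and let every point choose a set, whether or not it was bought. The number of chosen sets covering $a$ is Poisson with mean $\Lambda_a$. So their union has expected value $\Psi_R(x)$.

Credit each point with its marginal value over the earlier points. Given a point and everything before it, the cost of the later points has mean at most $(1-\delta)k$ and variance at most $\Delta k$. By Chebyshev's inequality, the point is rejected with probability at most $\Delta k/(\delta k-\Delta)^2\le\delta$. Now apply~\eqref{eq:basic}.
\end{proof}

The constant $\rho$ comes from the next inequality.

\begin{lemma}\label{lem:rho}
For $\sigma\in[0,1]$ and $\beta\ge0$, we have $1-\sigma^ce^{-\beta}\ge\rho\min\{1,\,1-\sigma+\beta\}$.
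\end{lemma}

\begin{proof}
The left side is nondecreasing and concave in $\beta$, so it suffices to check $\beta=0$ and $\beta=\sigma$. In the first case, $1-\sigma^c\ge c(1-\sigma)\ge\rho(1-\sigma)$. In the second, $\sigma^ce^{-\sigma}$ is largest at $\sigma=c$, where it equals $1-\rho$.
\end{proof}

\begin{lemma}\label{lem:witness}
For $k\ge k_0$, some feasible $x$ has $\Psi(x)\ge(\rho-O(\delta))\OA$.
\end{lemma}

\begin{proof}
Scale so that $\OA=1$, and take the core $U$ of Lemma~\ref{lem:rehearse}. Form the groups by placing the parents of $S^*$ in distinct random slots, with $g$ slots in each of $m$ groups.

For a fixed grouping, consider the blocks of Section~\ref{sec:blocks} before any are discarded. Give each group block weight $1$ and each hub block weight $1/\delta$. Let $x_b$ be the expected weight of the blocks of shape $b$. Let $y_{b,T}$ be the expected weight, given $R$, of those that seed $T$. Since $Z'$ is independent of $R$, we have $\sum_Ty_{b,T}=x_b$ for every $R$. The cost of $x$ is at most $(1+15\delta)k$. By concavity, scaling $x$ down to feasibility loses an $O(\delta)$ fraction. It remains to bound $\Psi(x)$ for some grouping.

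Fix a feature $a$. Let $I_G$ indicate that $\hat Y$ covers $a$ from the bin of group $G$, and let $I_0$ indicate that it does so from some hub bin. These indicators are independent of each other and of $W$. Call their means $\pi_G$ and $\pi_0$. Let $\beta_G$ be the probability, given $W$, that $B'$ covers $a$ with an element assigned to $G$. Put
\[
\sigma=(1-\pi_0)\prod_G(1-\pi_G),\qquad\beta=\sum_G\beta_G .
\]
By construction, and by property (a),
\begin{gather}
\Lambda_a\ge I_0/\delta+\sum_G\big(I_G+(1-I_G)\beta_G\big),\label{eq:rate}\\
o_a:=\Pr[\hat Y'\cup B'\text{ covers }a\mid W]\le\min\{1,\,1-\sigma+\beta\}.\label{eq:oa}
\end{gather}
Call $a$ \emph{spread} if $\sum_G\pi_G\ge3/2$, or if $\pi_G\le\delta$ for every group $G$. This depends only on the grouping.

\medskip\noindent\emph{Spread features are covered well.}
We claim that for such a feature,
\begin{equation}\label{eq:feature}
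1-\E[e^{-\Lambda_a}\mid W]\ge(1-\delta)\rho\,o_a .
\end{equation}
If $\sum_G\pi_G\ge3/2$, then~\eqref{eq:rate} bounds the expectation by $\prod_G(1-c\pi_G)\le e^{-3c/2}<0.39<1-\rho$.

Otherwise every $\pi_G\le\delta$. By~\eqref{eq:rate}, the expectation is at most a product with one factor for the hubs and one for each group. Since $1-e^{-z}\ge cz$ on $[0,1]$, the factor of $G$ is
\[
\frac{\pi_G}e+(1-\pi_G)e^{-\beta_G}
\le e^{-\beta_G}\big(1-c\pi_G(1-\beta_G)\big)
\le e^{-(1-\delta)\beta_G-c\pi_G}
\le\big((1-\pi_G)^ce^{-\beta_G}\big)^{1-\delta}.
\]
Let $s=e^{-\beta}\prod_G(1-\pi_G)^c$. The group factors multiply to at most $s^{1-\delta}\le1-(1-\delta)(1-s)$. The hub factor is at most $1-(1-\delta)\pi_0$. Hence the left side of~\eqref{eq:feature} is at least
\[
(1-\delta)\big(1-(1-\pi_0)s\big)\ge(1-\delta)(1-\sigma^ce^{-\beta}).
\]
Lemma~\ref{lem:rho} and~\eqref{eq:oa} give the claim.

\medskip\noindent\emph{Each feature is spread with probability at least $1-4\delta$.}
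For a non-hub parent $i$, let $\nu_i\le\delta^3$ be the total probability of the elements of $U\cap C_a$ assigned to it. If $\sum_i\nu_i\le2$, select all non-hubs. Otherwise select a fixed subset whose total lies in $[2,3]$. Let $\nu_G$ be the total over the selected parents in $G$.

Two parents share a group with probability at most $1/m$, so $\E\sum_G\nu_G^2\le3\delta^3+9/m\le4\delta^3$. Thus, with probability at least $1-4\delta$, all $\nu_G\le\delta$. In the first case this gives $\pi_G\le\nu_G\le\delta$. In the second, apply~\eqref{eq:overflow} to the indicator of covering $a$ from the bin of $G$. It gives
\[
\pi_G\ge(1-\delta)(1-e^{-\nu_G})\ge(1-\delta)^2\nu_G,
\]
so $\sum_G\pi_G\ge3/2$.

\medskip\noindent\emph{Summing over features.}
By (d), $\E o_a$ is at most the probability that $(R\cap U)\cup T^*(R)$ covers $a$. These upper bounds do not depend on the grouping, and their weighted sum is at most $3$ by~\eqref{eq:core}. So for some grouping, the features that are not spread contribute at most $12\delta$ to $\sum_aw_a\E o_a$. The whole sum is at least $1-3\delta$ by~\eqref{eq:value}. Now~\eqref{eq:feature} gives $\Psi(x)\ge(1-\delta)\rho(1-15\delta)$.
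\end{proof}

Lemmas~\ref{lem:round} and~\ref{lem:witness}, together with the sampling argument, prove Theorem~\ref{thm:alg}.

\subsection{Hardness for locally-adaptive policies}

\begin{theorem}\label{thm:hard}
Fix $\epsilon>0$ and $0<\delta<1/10$. For instances of the standard model with an explicit coverage function of total weight $1$, it is NP-hard to distinguish $\OA\ge1-\delta$ from $\OL\le\rho+\delta$. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\epsilon$-locally-adaptive policy whose two stages are computed in randomized polynomial time guarantees a constant ratio larger than $\rho$.
\end{theorem}

\begin{proof}
The consequence follows from the reduction below, with $\delta$ small: run the supposed algorithm and estimate its value by simulation.

We use Feige's theorem~\cite{F98} in the form given by Feige, Lov\'asz and Tetali~\cite{FLT04}. For all constants $\xi,C>0$, given a set system and an integer $\ell$, it is NP-hard to distinguish two cases. In the first, some $\ell$ sets cover the universe. In the second, any $d\le C\ell$ sets cover at most a fraction $1-(1-1/\ell)^d+\xi$ of it.

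Taking $C\ge\ln(1/\xi)$ removes the restriction on $d$. We may assume that $\ell$ exceeds any given constant, since otherwise exhaustive search applies. Now take the disjoint union of $r$ copies. After adjusting $\xi$ and applying Jensen's inequality, the cases become:
\begin{itemize}
\item \textbf{Yes:} some $r\ell$ sets cover the universe.
\item \textbf{No:} for every $d$, any $d$ sets cover at most a fraction $1-e^{-d/(r\ell)}+\xi$.
\end{itemize}

Let $\lambda=\ln(1/c)$, and choose positive integers $r_1,r_2$ with $|r_1/r_2-\lambda/(ec)|\le\xi$. For $i=1,2$, let $(\Omega_i,\cS_i)$ be the union of $r_i$ copies and let $k_i=r_i\ell$. Let $n$ be a large constant depending on $\epsilon$ and $\xi$. The features are $[n]\times\Omega_2$, with equal weights. We call $\{i\}\times\Omega_2$ row $i$.
\begin{itemize}
\item For each $(i,\omega)\in[n]\times\Omega_1$ there is a signal covering row $i$. It arrives with probability $1-e^{-\lambda/|\Omega_1|}$; rounding this to polynomially many bits has negligible effect. Each $S\in\cS_1$ is a parent, adjacent to the signals with $\omega\in S$.
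\item Each $J\subseteq[n]$ of size $\lfloor cn\rfloor$ is a store. For each $S\in\cS_2$ it has a neighbor covering $J\times S$.
\end{itemize}
The budget is $k=k_1+k_2+n+2^n$, and we assume $n+2^n\le\xi\ell$.

\medskip\noindent\textbf{Completeness.}
Invite a cover of $\Omega_1$ and all the stores. Each row independently has no signal with probability $e^{-\lambda}=c$. Seed one signal in every other row. Choose a store containing as many of the remaining rows as possible, and seed $k_2$ of its neighbors that form a cover of $\Omega_2$. The expected value is $1-O(n^{-1/2})$.

\medskip\noindent\textbf{Soundness.}
Fix an $\epsilon$-locally-adaptive policy. Suppose that it uses $sk_1$ parents from $\cS_1$ and has total quota $tk_2$. Then $sk_1+tk_2\le k$, and $s$, $t$ and $k/k_2$ are bounded by absolute constants.

Call a row \emph{open} if none of its signals adjacent to these parents arrives. Rows are independently open with a common probability $\sigma$, where
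\[
\sigma\ge c\qquad\text{and}\qquad\sigma\ge\exp\big(-\lambda(1-e^{-s}+\xi)\big).
\]
Call a store lucky if it contains more than $(\sigma+\xi)cn$ open rows. For large $n$, Hoeffding's inequality bounds the probability of this by $\xi\epsilon^2$. Let $d_i$ count the seeded neighbors of stores that contain row $i$. By Lemma~\ref{lem:lucky},
\[
\E\sum_{i\text{ open}}d_i\le tk_2(\sigma+\xi)cn+\xi kn .
\]
For a uniformly random row, conditioned on being open, the mean of $d_i/k_2$ is therefore at most $ct+O(\xi)$. At most a fraction $1-e^{-d_i/k_2}+\xi$ of an open row is covered. By Jensen's inequality, the value of the policy is at most
\[
1-\sigma e^{-ct}+O(\xi)\le1-\exp\big(-\lambda(1-e^{-s})-ct\big)+O(\xi).
\]
Finally, $1-e^{-s}\le c+(s-1)/e$. The budget and the choice of $r_1/r_2$ then give
\[
\lambda(1-e^{-s})+ct\le\lambda c+c+c\Big(\frac{\lambda}{ec}(s-1)+t-1\Big)\le\lambda c+c+O(\xi).
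\]
Since $e^{-\lambda c-c}=(c/e)^c$, the value is at most $\rho+O(\xi)$. Taking $\xi$ small completes the proof.
\end{proof}

\appendix
\section{Marton's coupling}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:marton}]
View $W$ as a vector with one coordinate per neighbor, whose value is a type or ``absent''. Let $P_v$ be the distribution of coordinate $v$. Draw $W'$ first and put $Z=Z(W')$. Let $Q_v$ be the conditional distribution of $W'_v$ given $(Z,W'_{<v})$, and set
\[
d_v=\big(1-P_v(W'_v)/Q_v(W'_v)\big)_+ .
\]
Using fresh coins for each $v$, put $W_v=W'_v$ with probability $1-d_v$. Otherwise draw $W_v$ from the distribution proportional to $(P_v-Q_v)_+$.

Given $(Z,W'_{<v},W_{<v})$, the coordinate $W'_v$ has distribution $Q_v$. Hence $W_v$ has distribution $\min\{P_v,Q_v\}+(P_v-Q_v)_+=P_v$. So $W$ has the required product distribution and is independent of $Z$.

For $r>0$ we have $r\ln r-r+1\ge\frac r2(1-1/r)_+^2$. Indeed, the left side is nonnegative, and for $r\ge1$ the claim is $-\ln(1-d)-d\ge d^2/2$ with $d=1-1/r$. Put $r=Q_v/P_v$ and average under $P_v$. With the chain rule for relative entropy, this gives
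\[
\E\sum_vd_v^2\le2\sum_v\E\,\mathrm{KL}(Q_v\|P_v)=2H(Z)\le2\ln L,
\]
where $H(Z)$ is the entropy of $Z$. Given $W'$, the expected size of $T(W')\setminus W$ is at most the sum of $d_v$ over the at most $k$ neighbors occurring in $T(W')$. The Cauchy--Schwarz inequality now gives $\E|T(W')\setminus W|\le\sqrt{2k\ln L}$.
\end{proof}

\end{document}
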